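\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,pifont}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lt}{\mathcal{L}_{\mathrm{test}}}
\newcommand{\St}{\Sigma_{\mathrm{test}}}
\newcommand{\Sp}{\bar{\Sigma}_{\mathrm{test}}}
\newcommand{\Sbest}{\Sigma_{\mathrm{best}}}
\newcommand{\Str}{\Sigma_{\mathrm{train}}}
\newcommand{\un}{\underline{n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Variance Alignment Score Revisited:\\ A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
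\maketitle

\begin{abstract}
The Variance Alignment Score (VAS) selects image-text pairs whose teacher embeddings align with a proxy for the test covariance. Its main guarantee, due to Wang, Chen, Yan, Jamieson and Du, bounds the regret of a linear contrastive learner by a noise term, a prior error and a teacher error. We give a short proof of this guarantee in a corrected form. The proof replaces a four-term noise expansion and a nuclear-norm concentration argument by one operator-norm estimate. A correction is unavoidable, because the printed statement is false even in dimension one, with the exact prior and the true representation map as teacher. Our version keeps the original model and covers both selection rules, and its teacher constants are sharp. For polynomially many candidate subsets fixed in advance, we also obtain the printed inequality with its original rate and constants.
\end{abstract}

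\section{Introduction}

The quality of a visual-language model depends strongly on which pairs are kept from a web-scale pool. \citet{wang2024vas} proposed ranking pairs by their Variance Alignment Score, and supported the method with a theorem for linear models (their Theorem~5.2). The theorem says that, up to noise, VAS loses to the best subset in hindsight for only two reasons: the prior differs from the test covariance, and the teacher does not recover the latent features exactly.

Their proof expands the trained model into a signal and four noise matrices. It bounds two of these in nuclear norm through a Bernstein inequality for weakly dependent variables, and treats the other two as lower order. It also has gaps. The rank truncation performed by training is treated as additive, a concentration bound for a fixed subset is applied to subsets chosen from the data, and the teacher's error on the competing subset is omitted.

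We use a simpler route. The test covariance has nuclear norm at most one, so the trained model only needs to be controlled in \emph{operator} norm. In that norm, truncation costs a factor of two by the triangle inequality, and the Gaussian noise consists of two matrix products that obey the same textbook bound. One telescoping identity then handles both selection rules. No spectral gap or inequality for dependent variables is needed. The complete proof is Appendix~\ref{app:main}.

We do \emph{not} prove the printed statement in its literal generality, since it is false (Sec.~\ref{sec:examples}). We prove the same three-term bound, for every teacher, prior and family of candidates, with two changes: the noise term accounts for the search over subsets, and the teacher is charged on both subsets being compared (Theorem~\ref{thm:main}). Examples show that both changes are needed. When the candidates are few and fixed in advance, so that a fixed-subset noise bound is legitimate, the printed inequality holds unchanged (Corollary~\ref{cor:printed}).

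\section{Related Works}

\paragraph{Guarantees for variance alignment.}
The model, the selection rules and the division of the regret into three errors are due to \citet{wang2024vas}. Our last step is their H\"older argument with one missing term restored, as in the usual analysis of empirical risk minimization. \citet{wang2024norm} carry the guarantee over to their $\mathrm{NormSim}_2$ score. We know of no other proof of it.

\paragraph{Linear contrastive learning.}
\citet{nakada2023} reduce the regularized linear loss to a truncated singular value decomposition (SVD). We rederive this by completing a square. \citet{joshi2024} use the same reduction to select subsets that preserve the cross-covariance. The factor-two bound for truncating a perturbed low-rank matrix is folklore in matrix denoising; see \citet{lyu2020} for related bounds.

\paragraph{Data-dependent subsets.}
\citet{pareek2025} analyze a teacher that thresholds noisy similarity scores. They also work with operator-norm concentration, but measure subspace recovery through a Davis--Kahan argument. \citet{inane2026} study the statistical limits of competing with the best subset of a realized sample. We use no result from either paper.

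\section{Problem Setup}

The pool consists of $N$ image-text pairs $(x_i^v,x_i^l)\in\R^d\times\R^d$. A subset is chosen from a nonempty family $\F$ of \emph{candidates} $A\subseteq\{1,\dots,N\}$. Each has at least two elements, as the contrastive loss requires. A budget of $n$ corresponds to the family of all $n$-element subsets.

We write $\E_A$ for the average over $i\in A$. For matrices, $\ip{P}{Q}=\Tr(P^\top Q)$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. H\"older's inequality reads $|\ip{P}{Q}|\le\|P\|\|Q\|_*$.

\section{Data Filtering Strategy}

Take any teacher $\bar G_v,\bar G_l\in\R^{d\times r}$ and any prior $\Sp\in\R^{r\times r}$. VAS selects
\[
S\in\argmax_{A\in\F}\ip{\Sp}{\bar\Sigma_A},
\qquad
\bar\Sigma_A=
\begin{cases}
\E_A\,\bar G_v^\top x_i^v(x_i^l)^\top\bar G_l & \text{(vision+language)},\\
\E_A\,\bar G_v^\top x_i^v(x_i^v)^\top\bar G_v & \text{(vision only)}.
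\end{cases}
\]
The original rule is written with sums. Under a budget, sums and averages give the same subset.

\section{Theoretical Interpretation}

This section recalls the model of \citet{wang2024vas} and then states the guarantees.

\subsection{Theoretical Setup}

\paragraph{Training data.}
For $m\in\{v,l\}$ we observe $x_i^m=G_m^*z_i^m+\xi_i^m$, where $G_m^*\in\R^{d\times r}$ has orthonormal columns. The pairs $(z_i^v,z_i^l)$ are i.i.d.\ pairs of mean-zero unit vectors with cross-covariance $\Str$. The vectors $\xi_i^m\sim\mathcal N(0,I_d)$ are independent of each other and of the latents. Put
\[
\Sigma_A=\E_A\,z_i^v(z_i^l)^\top,\qquad \mu_A^m=\E_A\,z_i^m .
\]

\paragraph{Test data.}
Test pairs follow the same model with a possibly different latent law. Their latent cross-covariance $\St=\E\,z^v(z^l)^\top$ is an average of matrices of nuclear norm one, so $\|\St\|_*\le1$.

\paragraph{Teacher error.}
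The errors of the teacher on $A$ are
\[
\epsilon_{v*l}^A=\big\|\E_A[\bar G_v^\top x_i^v(x_i^l)^\top\bar G_l-z_i^v(z_i^l)^\top]\big\|_*,
\qquad
\epsilon_v^A=\big\|\E_A[\bar G_v^\top x_i^v(x_i^v)^\top\bar G_v-z_i^v(z_i^v)^\top]\big\|_* .
\]
The original paper bounds these uniformly over all subsets of size $n$, by $\epsilon_{v*l}^n$ and $\epsilon_v^n$. Our upper bounds and Proposition~\ref{prop:false} hold under either convention.

\paragraph{Model and training.}
Let $k=|A|$ and $s_{ij}=\ip{G_v^\top x_i^v}{G_l^\top x_j^l}$. Training returns any minimizer $\mathcal A^\rho(A)$, over $G_v,G_l\in\R^{d\times r}$, of
\[
\mathcal L_A^\rho=\frac{\sum_{i,j\in A}(s_{ij}-s_{ii})}{k(k-1)}+\frac\rho2\,\frac{k}{k-1}\|G_vG_l^\top\|_F^2 ,
\]
where $\rho>0$ is a constant.

\paragraph{Goal and metric.}
For independent test pairs $x,\tilde x$, the test loss is $\Lt(G_v,G_l)=\E\ip{G_v^\top x^v}{G_l^\top(\tilde x^l-x^l)}$. Let $S^*\in\F$ minimize $\Lt(\mathcal A^\rho(\cdot))$, and let $1\le\un\le|S^*|$. The regret is
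\[
\Delta^\rho(S)=\Lt(\mathcal A^\rho(S))-\Lt(\mathcal A^\rho(S^*)).
\]
Finally, let $B\in\F$ maximize $\ip{\St}{\Sigma_B}$, and write $\Sbest=\Sigma_B$.

\subsection{Generalization Guarantees}

Theorem~5.2 of \citet{wang2024vas} lets $S^*$ and $B$ range over all subsets. It asserts that, with probability at least $1-1/(d|S|)$,
\begin{equation}\label{eq:printed}
\begin{aligned}
\Delta^\rho(S)\le{}& O\!\left(\sqrt{\frac{d\log(d|S|)}{\un}}+\sqrt{\frac{d\log(d|S|)}{|S|}}\right)
+\frac1\rho\|\Sp-\St\|\,\|\Sigma_S-\Sbest\|_*\\
&+\frac1\rho
\begin{cases}
\epsilon_{v*l}^S & \text{(vision+language)},\\
\epsilon_v^S+\sqrt{1-\E_S\ip{z_i^v}{z_i^l}} & \text{(vision only)}.
\end{cases}
\end{aligned}
\end{equation}

\textbf{We first relate the test loss to latent alignment.}
All the noise on a subset is measured by one number,
\[
\nu(A)=\|C_A-G_v^*\Sigma_A(G_l^*)^\top\|,
\qquad\text{where } C_A=\E_A\,x_i^v(x_i^l)^\top-(\E_Ax_i^v)(\E_Ax_i^l)^\top .
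\]
We also write $V(A)=-\rho\,\Lt(\mathcal A^\rho(A))$, so that $\rho\Delta^\rho(S)=V(S^*)-V(S)$.

\begin{lemma}[Test loss is alignment plus noise]\label{lem:main}
Let $|A|=k\ge2$, $t>0$ and $w_k=(2\sqrt d+t)/\sqrt k$.
\begin{enumerate}
\item[(a)] For every realization of the data, $|V(A)-\ip{\St}{\Sigma_A}|\le2\nu(A)$.
\item[(b)] If $A$ depends only on the latents, then $\nu(A)\le\|\mu_A^v\|\|\mu_A^l\|+w_k(3+w_k)$ with probability at least $1-3e^{-t^2/2}$, conditionally on the latents.
\item[(c)] If $A$ is fixed in advance, then $\nu(A)\le w_k(4+w_k)$ with probability at least $1-4e^{-t^2/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:main})]
\ding{182} Up to the factor $\rho$, training returns a nearest matrix of rank at most $r$ to $C_A$.
\ding{183} The signal also has rank at most $r$, so the two are within $2\nu(A)$ of each other.
\ding{184} The Gaussian part of $C_A$ is a sum of two products, each of a Gaussian matrix with an independent factor.
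\end{proof}

\textbf{We next account for the prior and the teacher.}

\begin{theorem}[Main]\label{thm:main}
For every family $\F$ and every realization of the data,
\begin{equation}\label{eq:main}
\Delta^\rho(S)\le\underbrace{\frac2\rho\big(\nu(S)+\nu(S^*)\big)}_{\mathrm{noise}}
+\frac1\rho\|\Sp-\St\|\,\|\Sigma_S-\Sbest\|_*
+\frac{\|\Sp\|}{\rho}\big(e(S)+e(B)\big),
\end{equation}
where
\[
e(A)=
\begin{cases}
\epsilon_{v*l}^A & \text{(vision+language)},\\
\epsilon_v^A+\sqrt{2-2\,\E_A\ip{z_i^v}{z_i^l}} & \text{(vision only)}.
\end{cases}
\]
Moreover, let $\delta\in(0,1)$ and $t=\sqrt{2\log(4|\F|/\delta)}$. If $\F$ is fixed in advance, then with probability at least $1-\delta$,
\begin{equation}\label{eq:noise}
\nu(S)+\nu(S^*)\le w_{|S|}(4+w_{|S|})+w_{\un}(4+w_{\un}).
\end{equation}
If $\F$ depends only on the latents, the same holds with $\|\mu_S^v\|\|\mu_S^l\|+\|\mu_{S^*}^v\|\|\mu_{S^*}^l\|$ added on the right.
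\end{theorem}

The prior term is the printed one. For $|S|=n$ and $\delta=1/(dn)$, the bound \eqref{eq:noise} has the printed order whenever $\log|\F|=O(d\log(dn))$ and $n,\un\ge d\log(dn)$. Under a budget $n$, the vision+language teacher term is at most the printed $\epsilon_{v*l}^n/\rho$ whenever $\|\Sp\|\le1/2$. The factor $\sqrt2$ in the vision-only term also occurs in the original proof, where it is lost in the final equality.

For a small fixed family we recover \eqref{eq:printed} itself, for every $|S|\ge2$.

\begin{corollary}[The printed inequality]\label{cor:printed}
Let $n\ge2$, and let $\F$ be fixed in advance with $|\F|\le(dn)^c$. With probability at least $1-1/(dn)$, inequality \eqref{eq:printed} holds for the regret within $\F$ whenever $|S|=n$ and $\un\ge\log(dn)/d$. The implied constant depends only on $c$ and $\rho$. The condition on $\un$ is automatic if $\un=n$.
\end{corollary}

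The corollary says little about VAS in particular. A few fixed subsets of an i.i.d.\ pool look alike, so the noise term alone bounds the regret. The prior and teacher terms matter when the candidates differ in latent content, which Theorem~\ref{thm:main} allows.

\section{Counterexamples and Sharpness}\label{sec:examples}

We now show that neither change to \eqref{eq:printed} can be avoided. The proofs are in Appendix~\ref{app:examples}. All limits are in probability.

\paragraph{The search over subsets has a cost.}
The best subset in hindsight can collect pairs whose noise happens to point in the test direction.

\begin{proposition}[The printed bound fails]\label{prop:false}
Let $r=1$, let $z^v=z^l$ be a uniform sign, and let $\Sp=\St=1$. For both VAS rules, \eqref{eq:printed} fails with probability tending to one in each of the following settings.
\begin{enumerate}
\item[(a)] Take $d=1$, $\bar G_m=G_m^*=1$ and $N\to\infty$, and let $S^*$ range over all subsets, as printed. Every $S$ with $|S|\ge N/3$ has $\rho\Delta^\rho(S)\ge\frac12\log N-8$, while the right side of \eqref{eq:printed} is $O(\sqrt{\log N})$.
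\item[(b)] Take $d=2$ and $N=Kn$, with a fixed integer $K\ge4\pi e^4$ and even $n\to\infty$. Give $S$ and $S^*$ the same budget $n=\un$. For a suitable teacher, $\rho\Delta^\rho(S)\ge\log\frac{K}{4\pi}-\frac54-o(1)$, while the right side of \eqref{eq:printed} is at most $2/\rho+o(1)$.
\end{enumerate}
\end{proposition}

Part~(a) covers VAS with budget $\lceil N/2\rceil$. It also covers maximizing the summed score without a budget, because each score is positive with probability above $1/2$. In part~(b) we have $\log|\F|\le n\log(eK)$, so \eqref{eq:noise} is $O(\log K)$, which matches the lower bound.

\paragraph{The teacher errs on both subsets.}
It can overrate the selected subset and underrate the best one.

\begin{proposition}[Sharp teacher constants]\label{prop:sharp}
For either rule, \eqref{eq:main} becomes false if $e(S)$ or $e(B)$ is multiplied by a constant smaller than one. This happens even when $|\F|=2$, $\Sp=\St$ and the noise term tends to zero.
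\end{proposition}

\section{Conclusion}

The VAS guarantee follows from the stability of rank truncation in operator norm, a Gaussian norm bound and a telescoping identity. The original account of the regret in terms of noise, prior error and teacher error remains valid once the noise term pays for the search and the teacher is charged on both subsets.

\appendix

\section{Detailed proofs}

We use three classical facts.
\begin{enumerate}
\item[(F1)] Every best approximation of $C$ in Frobenius norm by a matrix of rank at most $r$ is a truncated SVD of $C$. It equals $\Pi C$ for an orthogonal projection $\Pi$, and it is also a best such approximation in operator norm \citep{ey1936,mirsky1960}.
\item[(F2)] A $p\times q$ matrix with independent $\mathcal N(0,1)$ entries has operator norm at most $\sqrt p+\sqrt q+t$, except with probability at most $e^{-t^2/2}$ \citep[Theorem~II.13]{ds2001}.
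\item[(F3)] If a function $f$ of $k$ independent variables changes by at most $2/k$ when one variable is changed, then $f\le\E f+t/\sqrt k$, except with probability at most $e^{-t^2/2}$ \citep{mcd1989}.
\end{enumerate}

\subsection{The main theorem}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
(a) Put $M=\rho\,G_vG_l^\top$, which ranges over all matrices of rank at most $r$. Since $\sum_{i,j\in A}(s_{ij}-s_{ii})=-k^2\ip{M}{C_A}/\rho$, completing the square gives
\[
\mathcal L_A^\rho=\frac{k}{2\rho(k-1)}\big(\|M-C_A\|_F^2-\|C_A\|_F^2\big).
\]
By (F1), the trained $M$ satisfies, for every $P$ of rank at most $r$,
\begin{equation}\label{eq:trunc}
\|M-P\|\le\|M-C_A\|+\|C_A-P\|\le2\|C_A-P\|.
\end{equation}
The test data have mean zero and cross-covariance $T=G_v^*\St(G_l^*)^\top$, so $V(A)=\ip{T}{M}$. Take $P=G_v^*\Sigma_A(G_l^*)^\top$. Then $\ip{T}{P}=\ip{\St}{\Sigma_A}$ and $\|T\|_*\le1$, so
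\[
|V(A)-\ip{\St}{\Sigma_A}|=|\ip{T}{M-P}|\le\|M-P\|\le2\nu(A).
\]

(b) Condition on the latents. Stack the samples of $A$ as the rows of $X_m=Y_m+\Xi_m\in\R^{k\times d}$, where $Y_m$ is the signal and $\Xi_m$ the noise. With the projection $H=I-\mathbf 1\mathbf 1^\top/k$ we have $kC_A=X_v^\top HX_l$, and hence
\[
C_A-P=-G_v^*\mu_A^v(G_l^*\mu_A^l)^\top+\tfrac1k(Y_l^\top H\Xi_v)^\top+\tfrac1kX_v^\top H\Xi_l .
\]
Both noise products have the form $U\Xi$, with $U\in\R^{d\times k}$ independent of $\Xi$. Given $U$, such a product has the law of $(UU^\top)^{1/2}W$ for a standard Gaussian $d\times d$ matrix $W$. So (F2) gives $\|U\Xi\|\le\|U\|\sqrt k\,w_k$. The rows of $Y_m$ are unit vectors, so $\|Y_m\|\le\sqrt k$. A third use of (F2) gives $\|X_v\|\le2\sqrt k+\sqrt d+t\le\sqrt k(2+w_k)$. Outside these three failure events,
\[
\nu(A)\le\|\mu_A^v\|\|\mu_A^l\|+w_k+(2+w_k)w_k .
\]

(c) For fixed $A$ we have $\E\|\mu_A^v\|^2=1/k$. So (F3) gives $\|\mu_A^v\|\le(1+t)/\sqrt k\le w_k$ outside one more failure event. Now use (b) and $\|\mu_A^l\|\le1$.
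\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:main}(a) and the choice of $B$ give
\[
\rho\Delta^\rho(S)=V(S^*)-V(S)\le2\nu(S^*)+2\nu(S)+\ip{\St}{\Sigma_B-\Sigma_S}.
\]
The last term equals
\[
\ip{\St-\Sp}{\Sigma_B-\Sigma_S}
+\ip{\Sp}{\Sigma_B-\bar\Sigma_B}
+\underbrace{\ip{\Sp}{\bar\Sigma_B-\bar\Sigma_S}}_{\le0\text{ by the choice of }S}
+\ip{\Sp}{\bar\Sigma_S-\Sigma_S}.
\]
H\"older's inequality now gives \eqref{eq:main}, provided that $\|\bar\Sigma_A-\Sigma_A\|_*\le e(A)$. For vision+language this is the definition of $e(A)$. For vision only, the triangle inequality and Cauchy--Schwarz give
\[
\|\bar\Sigma_A-\Sigma_A\|_*
\le\epsilon_v^A+\E_A\|z_i^v(z_i^v-z_i^l)^\top\|_*
=\epsilon_v^A+\E_A\|z_i^v-z_i^l\|
\le e(A).
\]
The two noise bounds follow from parts (c) and (b) of the lemma by a union bound over $\F$, since $w_k$ decreases in $k$.
\end{proof}

\subsection{The printed inequality for fixed candidates}

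\begin{proof}[Proof of Corollary~\ref{cor:printed}]
Put $L=\log(dn)$, and define $t$ by $(6+2r)|\F|e^{-t^2/2}=1/(dn)$. Then $t=O(\sqrt L)$ and $w_k=O(\sqrt{dL/k})$. We show that each $A\in\F$ of size $k\ge L/d$ satisfies
\begin{equation}\label{eq:alike}
|V(A)-\ip{\St}{\Str}|=O\big(\sqrt{dL/k}\big),
\end{equation}
except with probability at most $(6+2r)e^{-t^2/2}$. Since $n\ge L/d$, a union bound then gives \eqref{eq:alike} for both $S$ and $S^*$. Subtracting proves \eqref{eq:printed}, whose other terms are nonnegative.

Suppose $w_k\le1$. Lemma~\ref{lem:main} gives $|V(A)-\ip{\St}{\Sigma_A}|\le10w_k$. The variables $(z_i^v)^\top\St z_i^l$ lie in $[-1,1]$, so two uses of (F3) give $|\ip{\St}{\Sigma_A-\Str}|\le w_k$. This proves \eqref{eq:alike}.

Suppose $w_k>1$, and keep the notation of the proof of the lemma. Let $b_1,\dots,b_r$ be the leading right singular vectors of $T$. Since $M=\Pi C_A$ and $\|T\|_*\le1$, we have $|V(A)|\le\max_j\|C_Ab_j\|$. The vector $y_j=HX_lb_j$ is independent of $\Xi_v$. Two uses of (F2) for each $j$ give
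\[
\|y_j\|\le3\sqrt k+t,\qquad k\|C_Ab_j\|=\|X_v^\top y_j\|\le\|y_j\|\sqrt k\,(1+w_k).
\]
Thus $|V(A)|\le6w_k+2(2t\sqrt d+t^2)/k$, which is $O(\sqrt{dL/k})$ because $L\le dk$. Finally, $|\ip{\St}{\Str}|\le1<w_k$.
\end{proof}

\section{Details of Counterexamples}\label{app:examples}

Unless another probability is stated, claims about the sample hold with probability tending to one. When $d=r=1$ and $G_m^*=1$, there is no truncation and $V(A)=\St C_A$.

\begin{proof}[Proof of Proposition~\ref{prop:false}]
The prior term and the term $\sqrt{1-\E_S\ip{z_i^v}{z_i^l}}$ in \eqref{eq:printed} are zero. For $s\ge1$, let $Q=[s,s+1]^2$. A scalar pair $(z+\xi^v,z+\xi^l)$ lies in $Q$ if $z=1$ and both noises lie in $[s-1,s]$. This has probability at least $e^{-s^2}/(4\pi)$, and the same bound holds for $-Q$.

Call a nonempty set of pairs \emph{balanced} if half lie in $Q$ and half in $-Q$. Its products are at least $s^2$, and its two means lie in $[-\frac12,\frac12]$. Its centered covariance is therefore at least $s^2-\frac14$.

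(a) Take $s^2=\frac12\log N$. Each box is empty with probability at most $\exp(-\sqrt N/(4\pi))$. So a balanced set of size two exists, and $V(S^*)\ge\frac12\log N-\frac14$.

The pool average of $(x_i^m)^2$ tends to $2$. Hence $\E_A(x_i^m)^2\le7$ for both $m$ and all $A$ with $|A|\ge N/3$. By Cauchy--Schwarz, every such $A$ has $V(A)\le7$ and teacher errors at most $8$. The printed noise term is $O(\sqrt{\log N})$ for any $\un\ge1$. This proves both claims.

(b) Let $u_1,u_2$ be the standard basis of $\R^2$. Take $G_m^*=u_1$, $\bar G_m=u_2/\sqrt{2K}$ and $s^2=\log\frac{K}{4\pi}\ge4$. The second coordinates are standard Gaussians independent of the first coordinates. In each modality, their mean square is at most $2$ over the pool, and hence at most $2K$ over every $n$-element subset. All teacher errors are thus at most $2$, and the right side of \eqref{eq:printed} is at most $2/\rho+o(1)$.

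Under either rule, $S$ depends only on the second coordinates. Conditionally on them, $(C_S)_{11}\to1$, while $(C_S)_{21}$ has mean zero and variance at most $4K/n$. By (F1),
\[
V(S)=u_1^\top\Pi C_Su_1\le\|C_Su_1\|=1+o(1).
\]

The pair of first coordinates falls in each box with probability at least $1/K$, so each box receives at least $n/2$ samples. Let $A$ consist of the first $n/2$ from each. Then $(C_A)_{11}\ge s^2-\frac14$. Conditionally on the first coordinates, the other three entries of $C_A$ have mean zero and variance at most $(s+1)^2/n$. Applying \eqref{eq:trunc} with $P=(C_A)_{11}u_1u_1^\top$ gives $V(A)\ge s^2-\frac14-o(1)$. Hence
\[
\rho\Delta^\rho(S)\ge s^2-\tfrac54-o(1)\ge\tfrac{11}4-o(1). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $d=r=1$, $G_m^*=1$ and $N=3n\to\infty$. Let the training latents $z^v,z^l$ be independent uniform signs. Let $A_\pm$ consist of the first $n$ indices with $z_i^vz_i^l=\pm1$, and let $\F=\{A_+,A_-\}$. On $A_\pm$, the averages of $x_i^m$, $(x_i^v)^2$ and $x_i^vx_i^l$ tend to $0$, $2$ and $\pm1$ respectively. Thus $\nu(A_\pm)\to0$. We take $\Sp=\St\in\{1,-1\}$, so that $\rho\Delta^\rho(S)=2+o(1)$ whenever $S\ne B$.

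For vision+language, take $\St=1$, $\bar G_v=\eta$ and $\bar G_l=-\eta$, with $\eta>0$. The scores of $A_\pm$ tend to $\mp\eta^2$, so $S=A_-$ and $B=A_+$. Both $e(S)$ and $e(B)$ tend to $1+\eta^2$. Since $\eta$ can be arbitrarily small, neither coefficient can be lowered.

For vision only, take $\bar G_v=1/\sqrt2$. Then $\epsilon_v^{A_\pm}\to0$, so $e(A_+)\to0$ and $e(A_-)\to2$. The two scores are i.i.d.\ and continuous, so $S\ne B$ with probability tending to $1/2$. On that event, $(e(S),e(B))$ tends to $(2,0)$ if $\St=1$ and to $(0,2)$ if $\St=-1$. In both cases \eqref{eq:main} is an equality in the limit.
\end{proof}

\end{document}
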